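# Tight Complexity of Noisy Optimization Under Locality Assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decock and Teytaud bounded the convergence exponent of noisy optimization algorithms whose search points must all approach the optimum. For their family of objective functions, we characterize all achievable sequences of distances to the optimum, up to a constant factor independent of the dimension, the noise level and the confidence. This yields a law of the iterated logarithm for the search points. On the sphere function, its optimal constant is exactly 4 when the noise level is unknown, and tends to 3/2 in high dimension when it is known.

**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Theory

**Keywords:** Noisy optimization; local sampling; lower bounds; law of the iterated logarithm

## 1. INTRODUCTION

A noisy optimization algorithm chooses points $x_1,x_2,\dots$ in $D=[0,1]^d$, receives a random fitness value at each, and looks for the point $\theta$ of smallest expected fitness. When each evaluation has a real cost, it is natural to require that the evaluated points themselves approach $\theta$. We determine how fast they can do so.

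Throughout, $\langle x,y\rangle=d^{-1}\sum_l x_ly_l$ and $|x|=\langle x,x\rangle^{1/2}=\|x\|/\sqrt d$, so that $D$ has diameter 1. Except in the proof of Theorem 3, $c,C,C_1,\dots$ denote positive constants depending only on the exponent $\beta$ below. The values of $c$ and $C$ may change from line to line.

Section 1.1 gives the framework, and Section 1.2 compares our results with earlier work. Section 2 contains the lemmas and Section 3 the theorems.

### 1.1 Framework

We use the family $F_{\beta,\gamma}$ of [1], with $\beta>0$ and $0<\gamma\le1$. The query $x_n$ is a measurable function of a random seed and of the previous answers. Given the past, the answer $y_n$ is a Bernoulli variable with mean $p_\theta(x_n)$, where
$$p_\theta(x)=\varphi(|x-\theta|^2),\qquad \varphi(u)=1-\gamma+\gamma u^{\beta/2},\qquad \theta\in D.$$
The algorithm knows $\beta$ and $\gamma$ unless stated otherwise.

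An *envelope* is a nonincreasing sequence $r=(r_n)$ in $(0,1]$ tending to 0. It is *$\delta$-feasible* if some algorithm satisfies the *locality assumption*
$$\forall\theta\in D,\qquad P_\theta\big(\forall n,\ |x_n-\theta|\le r_n\big)\ge1-\delta. \tag{1}$$
The main theorem of [1] states that an envelope of order $n^{-\alpha}$ can be feasible only if $\alpha\le1/\beta$. Up to logarithms, the algorithm R-EDA [2] reaches $\alpha=1/\beta$ for $\gamma=1$ and $\alpha=1/(2\beta)$ for $\gamma<1$. The gap for $\gamma<1$ and the constants are left open in [1].

### 1.2 Locality and information theory

Queries close to a flat optimum carry little information. Raginsky and Rakhlin [3] used this principle to bound the rates of anytime convex optimization algorithms. For quadratic functions with additive noise:

- Pearlmutter [4] derived the distance $n^{-1/4}$ for unbiased procedures in dimension one.
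- Shamir [5] proved a lower bound of order $\min(1,d/\sqrt n)$ on the expected average regret of any algorithm.
- Astete-Morales, Cauwet and Teytaud [6] obtained the corresponding exponent for a class of evolution strategies.

Thus for $\beta=2$ the exponent $1/4$ and a cost quadratic in $d$ are known in neighboring models. In bandit problems, requirements like (1) are called uniform last-iterate guarantees [7].

A guarantee holding at all times has an additional price. For estimating a scalar from independent samples, Farrell [8] and Duchi and Haque [9] showed that it is an iterated logarithm. We borrow from [9] the idea of adding error probabilities over scales. Here the samples are adaptive and multidimensional, and the envelope itself limits the information they carry.

Our bounds are expressed through
$$\psi(s)=\frac{\gamma s^{2\beta}}{1-\gamma+\gamma s^\beta},\qquad\psi(0)=0.$$

- **Theorem 1** is a summability test for the feasibility of an arbitrary envelope, exact up to a factor depending only on $\beta$. In particular, the optimal regular schedule reaches distance $\varepsilon$ after a number of evaluations of order
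$$\frac{d\,\big(d+\log(1/\delta)+\log\log(1/\varepsilon)\big)}{\psi(\varepsilon)}.$$
- **Theorem 2** shows that the optimal almost sure order of $\psi(|x_n-\theta|)$ is $d\log\log n/n$. Its lower bound holds for every algorithm at almost every optimum, without assuming (1).
- **Theorem 3** gives sharp constants in this law for $\beta=2$.

## 2. MODELS AND LEMMAS

We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. For any event $E$,
$$|Q(E)-P(E)|\le\sqrt{\mathrm{KL}(Q\|P)/2},\qquad Q(E)\log\frac1{P(E)}\le \mathrm{KL}(Q\|P)+\log2. \tag{2}$$
Besides the Azuma–Hoeffding inequality, we use four classical results.

- **Gross [10].** For the standard Gaussian measure and Lipschitz $f$, $\mathrm{Ent}(f^2)\le2E\|\nabla f\|^2$, where $\mathrm{Ent}(g)=E[g\log(g/Eg)]$.
- **Freedman [11].** A sum of martingale differences bounded by $B$, with total conditional variance at most $V$, exceeds $t$ with probability at most $\exp(-t^2/(2V+2Bt/3))$.
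- **Stout [12].** A martingale with bounded increments and total conditional variance $V_t\to\infty$ satisfies $\limsup|M_t|/\sqrt{2V_t\log\log V_t}=1$ almost surely.
- **Robbins–Siegmund [13].** Let $X_t,Y_t\ge0$ be adapted, with $E[X_{t+1}\mid\mathcal F_t]\le X_t-Y_t+\epsilon_t$ and $\sum|\epsilon_t|<\infty$. Then almost surely $X_t$ converges and $\sum Y_t<\infty$.

### 2.1 Information allowed by an envelope

From the definition of $\psi$,
$$\lambda^\beta\psi(s)\le\psi(\lambda s)\le\lambda^{2\beta}\psi(s)\quad(\lambda\ge1),\qquad \gamma s^{2\beta}\le\psi(s)\le\gamma s^\beta\quad(s\le1). \tag{3}$$
For $k\ge0$ let $h_k=2^{-k}$ and $N_k=\#\{n:r_n\ge h_k\}$. Define
$$w_k(n)=\max_{h_k\le s\le r_n}\psi(s)\frac{h_k^2}{s^2}\quad(n\le N_k),\qquad I_k=\frac1d\sum_{n\le N_k}w_k(n),$$
and $w_k(n)=0$ for $n>N_k$. The number $I_k$ measures the information per direction that can be collected at scale $h_k$ before the envelope falls below $h_k$. The weights $w_k(n)$ lie in $[0,1]$ and are nonincreasing in $n$.

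**LEMMA 1.** *Let $\kappa=\min(\beta,2)$ and $a_k=N_k\psi(h_k)/d$. If $j\le k$ and $n\le N_j$, then $w_k(n)\le2^{-\kappa(k-j)}w_j(n)$. Moreover,*
$$a_k\le I_k\le4^\beta\sum_{j\le k}2^{-\kappa(k-j)}a_j.$$

PROOF. In the maximum defining $w_k(n)$, a radius $s\ge h_j$ gives at most $4^{-(k-j)}w_j(n)$. A radius $s\in[h_k,h_j]$ gives at most $\psi(h_j)(s/h_j)^\beta(h_k/s)^2\le2^{-\kappa(k-j)}\psi(h_j)$. Since $w_j(n)\ge\psi(h_j)$, the first claim follows, and so does $a_k\le I_k$. For the last inequality, apply the first claim to each $n\le N_k$ with the least $j$ such that $n\le N_j$. For that $j$ we have $w_j(n)\le\psi(2h_j)\le4^\beta\psi(h_j)$. □

### 2.2 Lemmas for the lower bound

We compare a random objective function with a fixed reference function outside the family. This is what produces the factor $1/d$.

**LEMMA 2.** *Let $\theta$ be uniform on $z+[-b,b]^d$. For all $x$ and $t>0$,*
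$$P(|x-\theta|\le t)\le(3t/b)^d. \tag{4}$$
*If $|x-z|+b\le7/8$ and $R^2=|x-z|^2+b^2/3$, then*
$$E\,\mathrm{kl}\big(\varphi(R^2),p_\theta(x)\big)\le C\,\frac{\psi(R)\,b^2}{dR^2}.$$

PROOF. The ball $\{|v|\le t\}$ has volume at most $(2\pi e)^{d/2}t^d$, which gives (4).

Put $p=p_\theta(x)$, $q=\varphi(R^2)$, $U=|x-\theta|^2/R^2$ and $V=U^{\beta/2}$. Since $|x-\theta|\le|x-z|+b\le2R$, we have $U\le4$ and $|V-1|\le C|\log U|$. Also $p-q=\gamma R^\beta(V-1)$, and
$$\mathrm{kl}(q,p)\le \mathrm{kl}(q,p)+\mathrm{kl}(p,q)=(p-q)\log\frac pq+(p-q)\log\frac{1-q}{1-p}.$$
Write $p/q=1+\lambda(V-1)$ with $\lambda=\gamma R^\beta/q\le1$. Concavity of the logarithm gives $|\log(p/q)|\le\lambda\max(V-1,-\log V)$, so the first term is at most $C\psi(R)\log^2U$. Both $1-p$ and $1-q$ are at least $c\gamma$, so the second term is at most $C\gamma R^{2\beta}\log^2U\le C\psi(R)\log^2U$.

It remains to prove $E\log^2U\le Cb^2/(dR^2)$. We have $EU=1$, and independence of the coordinates gives
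$$\mathrm{Var}\,|x-\theta|^2=\frac1d\Big(\frac43b^2|x-z|^2+\frac4{45}b^4\Big)\le\frac{2b^2R^2}d.$$
This handles the event $\{U\ge18^{-2}\}$, on which $\log^2U\le C(U-1)^2$.

If $R\ge3b$, the complementary event is empty, because $|x-\theta|\ge R-2b\ge R/3$. If $R<3b$, then (4) gives $P(U\le u)\le(9\sqrt u)^d\le18\cdot2^{-d}\sqrt u$ for $u\le18^{-2}$. The complementary event then contributes at most $C2^{-d}\le Cb^2/(dR^2)$. □

The next two lemmas share the following hypothesis.

**(H)** *Under $P$, the optimum $\theta$ is uniform on an axis-parallel cube $D_0\subset D$ of side $2^{-m}$. The envelope has $r_1\le3/4$, and the exit time $\tau=\inf\{n:|x_n-\theta|>r_n\}$ satisfies $P(\tau<\infty)\le\delta\le1/2$.*

Set $k_0=\max(10,m+7)$. For $k\ge k_0$, partition $D_0$ into cubic cells of half-side $b=64h_k\le1/16$, and let $z$ be the center of the cell containing $\theta$. By (4), a point that is independent of $\theta$ given $z$ lies within $h_k$ of $\theta$ with probability at most $e^{-3d}$.

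**LEMMA 3.** *Under (H), $I_k\ge c$ for all $k\ge k_0$, and for every integer $\ell\ge1$,*
$$\#\{k\ge k_0:I_k\le\ell\}\le\delta e^{C_1\ell}.$$

PROOF. Let $Q_k$ be the law under which $\theta$ and the seed are as under $P$, but $y_n$ has mean $\varphi(\min(1,|x_n-z|^2+b^2/3))$. Under $Q_k$ the run is independent of $\theta$ given $z$. Since $r_{N_k+1}<h_k$,
$$Q_k(\tau\le N_k+1)\ge1-e^{-3}>0.95. \tag{5}$$

For $N\le N_k$, let $\Delta_k(N)$ be the relative entropy of $Q_k$ with respect to $P$ on the following data: $\theta$, the seed, and the answers $y_n$ with $n\le N$ and $n<\tau$. These data determine $\min(\tau,N+2)$.

In the chain rule for $\Delta_k(N)$, enlarge the event $\{n<\tau\}$ to $\{|x_n-z|\le r_n+b\}$. Conditionally on $(z,x_n)$, Lemma 2 then applies, with $h_k\le R\le129r_n$. Taking $s=\min(R,r_n)$ in the definition of $w_k(n)$ and using (3), the $n$th term is at most $Cw_k(n)/d$. By Lemma 1,
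$$\Delta_k(N_j)\le C2^{-\kappa(k-j)}I_j\qquad(j\le k). \tag{6}$$
For $j=k$, Eqs. (2), (5) and (6) give $I_k\ge c$.

Choose a positive integer $g\le C\ell$ such that the right side of (6) is at most $1/50$ whenever $I_j\le\ell$ and $k-j\ge g$. Split $\{k\ge k_0:I_k\le\ell\}$ into residue classes modulo $g$.

If $j<k$ are consecutive in a class, then (2) gives $Q_k(\tau\le N_j+1)\le0.6$. So the event $E_k=\{N_j+1<\tau\le N_k+1\}$ has $Q_k(E_k)\ge1/3$. For the first element $k$ of a class, take $E_k=\{\tau\le N_k+1\}$.

The second inequality in (2) now gives $P(E_k)\ge e^{-C\ell}$. Within a class, the $E_k$ are disjoint subsets of $\{\tau<\infty\}$. Each of the $g$ classes therefore has at most $\delta e^{C\ell}$ elements. □

The next proof bounds mutual information by Fisher information through a logarithmic Sobolev inequality, as in [14]. Fisher information can be unbounded near the optimum, so we first truncate the objective function.

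**LEMMA 4.** *Under (H), $I_k\ge cd$ for all $k\ge k_0$.*

PROOF. We may assume $I_k\le d$. Write $h=h_k$ and $N=N_k$. Let $\tilde P$ be the law under which $y_n$, for $n\le N$, has mean $\tilde p_n=\varphi(s^2)$, where $s$ is $|x_n-\theta|$ clipped to $[h,r_n]$.

Independently of everything else, mark each time $n\le N$ with probability $\psi(h)$. Mark also the time $N+1$. Let $\sigma$ be the first marked time with $|x_n-\theta|<h$, or $\infty$ if there is none. Then $P(\sigma<\tau)\ge1/2$.

Compare $P$ and $\tilde P$ on $\theta$, the seed, the marks, and the answers at times $n\le N$ with $n<\min(\sigma,\tau)$. At these times the two means differ only if $|x_n-\theta|<h$. In that case
$$\mathrm{kl}(p_\theta(x_n),\tilde p_n)\le\frac{\gamma^2h^{2\beta}}{\tilde p_n(1-\tilde p_n)}\le C\psi(h).$$
The expected number of such times before $\sigma$ is at most $1/\psi(h)$. So the relative entropy of $P$ with respect to $\tilde P$ on these data is at most $C$, and (2) gives $\tilde P(\sigma<\infty)\ge c$.

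Now fix the cell and the seed, and let $L_y(\theta)$ be the $\tilde P$-probability of the word $y\in\{0,1\}^N$. It is positive and Lipschitz in $\theta$. Score increments are orthogonal, so for almost every $\theta$,
$$\sum_y\frac{\|\nabla L_y\|^2}{L_y}=\sum_{n\le N}\tilde E_\theta\frac{\|\nabla_\theta\tilde p_n\|^2}{\tilde p_n(1-\tilde p_n)}\le\sum_{n\le N}\max_{h\le s\le r_n}\frac{C\psi(s)}{ds^2}=\frac{CI_k}{h^2}.$$
The uniform law on the cell is a $b$-Lipschitz image of the standard Gaussian law, by the coordinatewise normal distribution function. Hence it satisfies $\mathrm{Ent}(f^2)\le2b^2E\|\nabla f\|^2$. Taking $f=\sqrt{L_y}$ gives $\sum_y\mathrm{Ent}(L_y)\le CI_k$.

Equivalently, $\mathrm{KL}(\tilde P\|P')\le CI_k$, where $P'$ is obtained from $\tilde P$ by redrawing $\theta$ uniformly in its cell after the run. The expected number of marks is $N\psi(h)+1\le d^2+1$, so
$$P'(\sigma<\infty)\le(d^2+1)e^{-3d}\le e^{-2d}.$$
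By (2), $2cd\le CI_k+\log2$. The bound $I_k\ge c$ of Lemma 3 absorbs the term $\log 2$. □

### 2.3 A lemma for the upper bound

Let $M$ be the power of two in $[d,2d)$. Let $H_1,\dots,H_M\in\{\pm1\}^d$ be the rows of a Hadamard matrix of order $M$, restricted to $d$ columns. Then $\sum_j\langle H_j,v\rangle^2=(M/d)|v|^2\ge|v|^2$. Let $\Phi$ be a primitive of $\varphi$. Algorithm 1 uses a weighted form of the matching loss [15].

> **Algorithm 1: one refinement stage.**
>
> *Input:* $z\in D$, $h\in(0,1]$, and radii $s_1,\dots,s_m\in[h,1]$.
>
> 1. For each radius $s$ in the list, let $\bar z$ be the projection of $z$ on $[s/4,1-s/4]^d$. Evaluate the block of $3M$ points $\bar z+t(s/4)H_j$, with $t\in\{-1,0,1\}$ and $j\le M$.
> 2. Index all these queries by $\nu$, write $s_\nu$ for the radius used for query $\nu$, and put $\omega_\nu=\psi(s_\nu)/(\gamma s_\nu^{\beta+2})$.
> 3. Return a minimizer $z'$, over $\Theta=\{\theta'\in D:|\theta'-z|\le h/2\}$, of
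> $$\sum_\nu\omega_\nu\big[\Phi(|x_\nu-\theta'|^2)-y_\nu|x_\nu-\theta'|^2\big].$$

Each query lies in $D$, within $s_\nu/2$ of $z$, and within $s_\nu$ of every point of $\Theta$.

**LEMMA 5.** *Let $W=\sum_{i\le m}\psi(s_i)h^2/s_i^2$. If $\theta\in\Theta$, then $P_\theta(|z'-\theta|>h/4)\le5^{d+1}e^{-cW}$.*

PROOF. On the $(d+1)$-dimensional space of affine functions $A$, define a norm and a random linear form by
$$\|A\|_*^2=\sum_\nu\frac{\psi(s_\nu)}{s_\nu^4}A(x_\nu)^2,\qquad Z(A)=\sum_\nu\omega_\nu\big(y_\nu-p_\theta(x_\nu)\big)A(x_\nu).$$
The function $A^*(x)=|x-z'|^2-|x-\theta|^2$ is affine. Put $A_\nu=A^*(x_\nu)$ and $u_\nu=|x_\nu-\theta|^2$, so that $|A_\nu|\le s_\nu^2$. Minimality of $z'$ and Taylor's formula give
$$Z(A^*)\ge\sum_\nu\omega_\nu A_\nu^2\int_0^1(1-t)\varphi'(u_\nu+tA_\nu)\,dt.$$
All terms are nonnegative. If $|x_\nu-\theta|\ge s_\nu/8$, then $u_\nu+tA_\nu\in[s_\nu^2/128,s_\nu^2]$ for $t\le1/2$, so the integral is at least $c\gamma s_\nu^{\beta-2}$.

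In each collinear triple, at least two points satisfy this condition. Since $A^*$ is affine, its square at the third point is at most 5 times the sum of its squares at those two. Hence $Z(A^*)\ge c_1\|A^*\|_*^2$.

The values of $A^*$ at the two ends of a triple differ by $s\langle H_j,z'-\theta\rangle$. Summing gives $\|A^*\|_*^2\ge W|z'-\theta|^2/(2h^2)$. Put $\rho^2=W/32$ and
$$\mathcal K=\{A:\|A\|_*\le\rho,\ |A(x_\nu)|\le s_\nu^2\text{ for all }\nu\}.$$
If $|z'-\theta|>h/4$, then $\rho A^*/\|A^*\|_*$ belongs to $\mathcal K$, and $\sup_{\mathcal K}Z\ge c_1\rho^2$.

By the volume argument, the symmetric convex body $\mathcal K$ has a subset $\mathcal N$ of size at most $5^{d+1}$ with $\mathcal K\subset\mathcal N+\mathcal K/2$. Thus $\sup_{\mathcal K}Z\le2\max_{\mathcal N}Z$.

For fixed $A\in\mathcal K$, the terms of $Z(A)$ are independent, centered, and bounded by $\omega_\nu s_\nu^2\le1$. Their total variance is at most $\rho^2$, because $\mathrm{Var}\,y_\nu\le\gamma\varphi(s_\nu^2)=\gamma^2s_\nu^{2\beta}/\psi(s_\nu)$. Freedman's inequality and a union bound finish the proof. □

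## 3. MAIN RESULTS

### 3.1 Feasible envelopes

**THEOREM 1.** *For each $\beta>0$ there are $c_*,C_*,K_*>0$ such that the following holds for all $d\ge1$, $\gamma\in(0,1]$, $\delta\in(0,1/2]$ and all envelopes $r$.*

*(a) If $r$ is $\delta$-feasible, then*
$$\sum_{k\ge10}\exp(d-C_*I_k)\le\delta. \tag{7}$$

*(b) If $\sum_{k\ge0}\exp(d-c_*I_k)\le\delta$, then $r$ is $\delta$-feasible.*

*(c) If $r$ satisfies (7), then $\min(1,K_*r)$ is $\delta$-feasible.*

PROOF. (a) Under (H), Lemma 3 gives
$$\sum_{k\ge k_0}e^{-(C_1+1)\lceil I_k\rceil}\le\delta\sum_{\ell\ge1}e^{-\ell}\le\delta.$$
By Lemma 4, $d+(C_1+1)\lceil I_k\rceil\le C_*I_k$ for a suitable $C_*$. Therefore
$$\text{(H) implies}\quad\sum_{k\ge k_0}\exp(d-C_*I_k)\le\delta. \tag{8}$$
Take $D_0=[1/4,3/4]^d$, so that $k_0=10$. Every query is within $3/4$ of every point of $D_0$, so (H) holds for the envelope $\min(r,3/4)$. Passing back to $r$ can only increase each $I_k$.

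(b) Put $m_k=c_*I_k$, which is at least $d$ by hypothesis, and $\ell_j=\inf_{k\ge j}(m_k+k-j)$. Then $\ell_j\ge d$ and
$$\sum_je^{d-\ell_j}\le\sum_ke^{d-m_k}\sum_{i\ge0}e^{-i}\le2\delta.$$
Choose $C_2$ such that the bound of Lemma 5 is at most $e^{d-\ell}/2$ whenever $W\ge C_2\ell$ and $\ell\ge d$.

Cut time into blocks of $3M$ queries, and call $w_k(3Mi)$ the $k$-weight of block $i$. Start from the center $z_0$ of $D$. Stage $k=0,1,\dots$ takes the next unused blocks until their total $k$-weight reaches $C_2\ell_k$. It runs Algorithm 1 with $z=z_k$ and $h=h_k$, using in block $i$ a radius attaining $w_k(3Mi)$. Its output is $z_{k+1}$.

We check by induction that stage $k$ ends by time $N_k$. Since $w_k$ is nonincreasing and at most 1, the blocks ending by time $N_k$ have total $k$-weight at least $I_k/6-1$. By Lemma 1, the earlier stages used $k$-weight at most
$$\sum_{j<k}2^{-\kappa(k-j)}\big(C_2(m_k+k-j)+1\big)\le C_3m_k.$$
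With $c_*=1/(6(1+C_2+C_3))$, at least $C_2m_k\ge C_2\ell_k$ remains, as required.

We have $|z_0-\theta|\le1/2$. By Lemma 5 and a union bound over the first failing stage, $|z_k-\theta|\le h_k/2$ for all $k$ with probability at least $1-\delta$. On this event, a query $x_n$ in block $i$ is within $r_{3Mi}\le r_n$ of $\theta$.

(c) Let $I'_k$ correspond to the envelope $\min(1,2^jr)$. If $s$ is admissible in $w_{k+j}(n)$, then $s'=\min(1,2^js)$ is admissible for the new envelope at scale $k$. By (3), it gives a weight larger by a factor of at least $(s'/s)^\beta(2^js/s')^2\ge2^{\kappa j}$. So $I'_k\ge2^{\kappa j}I_{k+j}$. Choose $j\ge10$ with $c_*2^{\kappa j}\ge C_*$, put $K_*=2^j$, and apply (b). □

**COROLLARY 1.** *Let $0<\delta\le1/2$.*

*(i) Let $\alpha>0$. The envelope $\min(1,An^{-\alpha})$ is $\delta$-feasible for some $A$ if and only if $\alpha<\alpha_*$, where $\alpha_*=1/(2\beta)$ for $\gamma<1$ and $\alpha_*=1/\beta$ for $\gamma=1$.*

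*(ii) For $A>0$ and $B\ge0$, consider the envelope with values in $\{h_k\}$ defined by*
$$N_k=\Big\lfloor\frac{d\,(A+B\log(k+2))}{\psi(h_k)}\Big\rfloor.$$
*It is $\delta$-feasible if $A\ge C(d+\log(1/\delta))$ and $B\ge C$. It is $\delta$-feasible only if $A+B\ge c(d+\log(1/\delta))$ and $B\ge c$.*

PROOF. We use Lemma 1. In (i), $a_k$ has order $2^{k(1/\alpha-1/\alpha_*)}$. If $\alpha\ge\alpha_*$, then $I_k$ is bounded and (7) fails. If $\alpha<\alpha_*$, the series in Theorem 1(b) converges, and its sum tends to 0 as $A\to\infty$.

In (ii), $A+B\log(k+2)-1\le I_k\le C(A+B\log(k+2))$. Sufficiency follows from Theorem 1(b). Necessity follows from the first term of (7) and from the convergence of that series. □

### 3.2 A law of the iterated logarithm

For any run, define
$$\Lambda=\limsup_{n\to\infty}\frac{n\,\psi(|x_n-\theta|)}{d\log\log n}.$$

**THEOREM 2.** *Let $d\ge1$ and $\gamma\in(0,1]$. Every algorithm satisfies $\Lambda\ge c$ almost surely, for Lebesgue-almost every $\theta$. Some algorithm satisfies $\Lambda\le C$ almost surely, for every $\theta$.*

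PROOF. Let $r$ be an envelope with $\psi(r_n)=\lambda d\log\log n/n$ for large $n$. Then $a_k\sim\lambda\log k$. By Lemma 1, for large $k$,
$$(\lambda/2)\log k\le I_k\le C\lambda\log k. \tag{9}$$
The same holds for every shifted envelope $(r_{m+n})_n$.

*Lower bound.* Let $\theta$ be uniform on $D$, and suppose $P(\Lambda<\lambda)>0$. For some $n_0$ with $r_{n_0}\le3/4$ and some fixed seed, the event $A=\{\forall n\ge n_0,\ |x_n-\theta|\le r_n\}$ has positive probability.

By Lévy's zero-one law, there are $m\ge n_0$ and a word $y$ of $m$ answers such that the set
$$\{\theta:P_\theta(y)>0,\ P_\theta(A\mid y)\ge3/4\}$$
has positive measure. By the density theorem, this set fills at least $3/4$ of some dyadic cube $D_0$.

The algorithm that continues from the history $y$ satisfies (H) on $D_0$, with envelope $(r_{m+n})_n$ and $\delta=7/16$. For small enough $\lambda$, depending only on $\beta$, Eqs. (8) and (9) contradict each other.

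*Upper bound.* Take $\lambda=4/c_*$, and set $r_n=1$ on a long initial interval. By (9) and dominated convergence, Theorem 1(b) applies with $\delta=1/4$ once this interval is long enough. Run its algorithm. Restart it from scratch, resetting its clock, as soon as
$$\sum_{i\le n}\big(y_i-\varphi(r_i^2)\big)>\sqrt{n\log(4n)}.$$
By the Azuma–Hoeffding inequality, each run is interrupted with probability at most $1/4+\sum_n(4n)^{-2}<1/2$. So almost surely there is a last run.

In every infinite run, $|z_{k+1}-z_k|\le h_k/2$. Hence $z_k$ has a limit $z_\infty$, with $|z_k-z_\infty|\le h_k$ and $|x_n-z_\infty|\le2r_n$. The average answer tends almost surely to $p_\theta(z_\infty)$. In an uninterrupted run this limit is at most $1-\gamma$, so $z_\infty=\theta$. Thus $\Lambda\le4^\beta\lambda$. □

### 3.3 Sharp constants on the sphere

**THEOREM 3.** *Let $\beta=2$ and $0<\gamma<1$.*

*(a) Suppose that $\gamma$ is unknown. In every dimension, every algorithm satisfies $\Lambda\ge4$ almost surely, for almost every $(\theta,\gamma)$. Some algorithm satisfies $\Lambda\le4$ almost surely, for every $\gamma$ and every interior $\theta$.*

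*(b) Suppose that $\gamma$ is known. In every dimension, every algorithm satisfies $\Lambda\ge3/2$ almost surely, for almost every $\theta$. For each $\lambda>3/2$ and all $d\ge d_0(\lambda,\gamma)$, some algorithm satisfies $\Lambda\le\lambda$ almost surely, for every interior $\theta$.*

Put $\mu=\gamma/(1-\gamma)$, so that $\Lambda=\limsup\mu n|x_n-\theta|^4/(d\log\log n)$. In the proofs below, constants may depend on all fixed parameters.

PROOF OF THE LOWER BOUNDS. Let $\vartheta=(\theta,\gamma)$ and $\lambda_*=4$ in case (a), and let $\vartheta=\theta$ and $\lambda_*=3/2$ in case (b). Let $\vartheta$ be uniform under $P$, and suppose $P(\Lambda<\lambda_*)>0$. Write $e_n=x_n-\theta$.

There are then a compact set $G$ in the interior of the parameter space, a number $a>0$ and an integer $n_0\ge16$ with the following two properties. First, $\bar\mu=\max_G\mu$ satisfies $\bar\mu a<\lambda_*d$. Second, with
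$$r_n=(a\log\log n/n)^{1/4},\qquad A_m=\{\vartheta\in G,\ |e_n|\le r_n\text{ for }n_0\le n\le m\},$$
we have $P(A_\infty)>0$. Fix $\epsilon\in(0,1/2)$ such that
$$(1+2\epsilon)^4\bar\mu a<(1-\epsilon)\lambda_*d. \tag{10}$$

Fix a large integer $K$ and let $k\to\infty$. Put $m_j=K^{2k+j}$ for $j=0,1,2$, and $L=\log k$. Then $\log\log n\sim L$ on $[m_0,m_2]$. For $K$ large enough, $3r_{m_1}\le\epsilon r_{m_0}$.

Define the self-adjoint operator $J_n$ by $\langle v,J_nv\rangle=\sum_{i<n}\langle e_i,v\rangle^2$, and let $T=(1-\epsilon)L/(2\bar\mu)$. Call $(n,v)$ a *witness* if
$$n\ge n_0,\qquad|e_n-v|\ge(1+2\epsilon)r_n,\qquad\langle v,J_nv\rangle\le T.$$
A witness describes an alternative optimum $\theta+v$ that is too far from $x_n$ and is not yet excluded by the data.

*Step 1: finding a witness.* Let $A=A_{m_2}$ in case (a) and $A=A_{m_0}$ in case (b). We show that every sequence of queries in $A$ has a witness with
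$$m_0<n\le m_2,\qquad|v|\le3r_{m_1},\qquad|e_i|\le4r_i\ \ (n_0\le i<n). \tag{11}$$

In case (a), suppose there is no witness with $n\in[m_1,m_2]$. For each $v$ of norm $(1+2\epsilon)r_n$, one of $\pm v$ is at distance at least $|v|$ from $e_n$, so $\langle v,J_nv\rangle>T$. Also $\mathrm{tr}\,J_n=\sum_{i<n}|e_i|^2$. Thus, for $n\in[m_1,m_2]$, all eigenvalues of $J_n$ lie in $[c\sqrt{nL},C\sqrt{nL}]$, with $c,C$ independent of $K$.

We now use the log-determinant argument familiar from stochastic regression [16]. Let $g_n=\langle e_n,J_n^{-1}e_n\rangle$. If $g_n>0$, the vector $v=-\sqrt{T/g_n}\,J_n^{-1}e_n$ satisfies $\langle v,J_nv\rangle=T$. Since it is not a witness,
$$4\sqrt{Tg_n}=-4\langle e_n,v\rangle\le|e_n-v|^2\le(1+2\epsilon)^2r_n^2.$$
By (10), $g_n\le\zeta d/(2n)$ for some $\zeta<1$ independent of $K$. Since $\det J_{n+1}=(1+g_n)\det J_n$,
$$\frac d2\log K-C\le\log\frac{\det J_{m_2}}{\det J_{m_1}}\le\frac{\zeta d}2\log K+o(1).$$
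This is false for large $K$, so a witness exists. Shrinking $v$ until $|e_n-v|=(1+2\epsilon)r_n$ gives (11).

In case (b), put $\rho=(1+2\epsilon)r_{m_2}$ and $t=T/\rho^2$. Suppose there is no witness with $|v|=\rho$ and $n\le m_2$. Let $\Pi_n$ project on the eigenspaces of $J_n$ with eigenvalue at most $t$. Testing the vector of norm $\rho$ opposite to $\Pi_ne_n$, when the latter is nonzero, gives
$$|\Pi_ne_n|\le(1+2\epsilon)r_n-\rho\le\rho\big((m_2/n)^{1/4}-1\big).$$
The function $F(J)=\mathrm{tr}\min(J,t)$ is the minimum of $\mathrm{tr}(\Pi J)+t\,\mathrm{tr}(\mathrm{Id}-\Pi)$ over orthogonal projectors $\Pi$. Hence $F(J_{n+1})\le F(J_n)+|\Pi_ne_n|^2$. By the sign argument of case (a), all eigenvalues of $J_{m_2}$ exceed $t$. Therefore
$$\frac{dT}{\rho^2}=F(J_{m_2})\le n_0+\rho^2m_2\int_0^1(u^{-1/4}-1)^2du=n_0+\frac{\rho^2m_2}3.$$
This contradicts (10). Among the witnesses with $|v|=\rho$, one with the least $n$ satisfies (11).

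*Step 2: fixing the alternative.* In case (a), let $Q=P$. In case (b), obtain $Q$ from $P$ by adding $\gamma\rho^2$ to the mean of every answer from time $m_0$ on, when $\theta\in G$. These means remain in $(0,1)$ for large $k$. In both cases $Q(A)\ge P(A_\infty)$.

Let $\tau(\theta')$ be the first $n\ge n_0$ with $|x_n-\theta'|>(1+\epsilon)r_n$, and write $\tau_v=\tau(\theta+v)$. Take an $\eta r_{m_2}$-net of the ball $\{|v|\le3r_{m_1}\}$ in case (a), or of the sphere $\{|v|=\rho\}$ in case (b). Its size can be bounded independently of $k$.

Under (11), $r_{m_2}^2\,\mathrm{tr}\,J_n=O(L)$. So for a small fixed $\eta$, the net point $v$ nearest to a witness satisfies
$$m_0<\tau_v\le m_2,\qquad2\bar\mu\langle v,J_{\tau_v}v\rangle\le(1-\epsilon/2)L. \tag{12}$$
Here $\tau_v>m_0$ because $|v|\le\epsilon r_{m_0}$. By the pigeonhole principle, for some deterministic $v$, the event $E$ that $\vartheta\in G$ and (12) holds has $Q(E)\ge c$, with $c$ independent of $k$.

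*Step 3: change of measure.* Let $\vartheta'=(\theta+v,\gamma/(1-|v|^2))$ in case (a), and $\vartheta'=\theta+v$ in case (b). Let $q_i$ and $p'_i$ be the means of the answer at $x_i$ under $Q$ and under $\vartheta'$. Expanding the square gives
$$p'_i-q_i=-2\gamma\langle e_i,v\rangle+b_i,$$
where $|b_i|\le C|v|^2|e_i|$ in case (a), and $b_i=\gamma\rho^2\mathbf 1_{i<m_0}$ in case (b).

All sums below run over $i<\min(\tau_v,m_2)$. In this range $|e_i|\le2r_i+|v|$ for $i\ge n_0$, so $\sum(p'_i-q_i)^2=O(L)$. Moreover, $\sum b_i^2$ is $o(1)$ in case (a). It is at most $CL/K^2$ in case (b), with $C$ independent of $K$.

Uniformly for $\vartheta\in G$, the means $q_i,p_i'$ stay in a compact subset of $(0,1)$ and approach $1-\gamma$ as $i,k\to\infty$. Their difference tends to 0 as $k\to\infty$. So for large $K$, on $E$,
$$\sum\mathrm{kl}(q_i,p'_i)\le(1+o(1))\sum\frac{(p'_i-q_i)^2}{2\gamma(1-\gamma)}+o(1)\le(1-\epsilon/3)L.$$
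The stopped log-likelihood ratio of $Q$ to $P_{\vartheta'}$ differs from the left side by a stopped $Q$-martingale of variance $O(L)$. By Chebyshev's inequality, the ratio is at most $k^{1-\epsilon/4}$ on a part of $E$ of $Q$-probability at least $c/2$. This part is determined by $\vartheta$, the seed, and the answers before $\tau_v$.

For large $k$, the map $\vartheta\mapsto\vartheta'$ sends $G$ injectively into the parameter space, with Jacobian at least 1. Changing measure and integrating over $G$ gives
$$P\big(K^{2k}<\tau(\theta)\le K^{2k+2}\big)\ge c\,k^{-1+\epsilon/4}.$$
These events are disjoint, and the lower bounds are not summable. This is the desired contradiction. □

For the upper bounds, let $f_1,\dots,f_d$ be the coordinate vectors, scaled so that $|f_j|=1$. Both algorithms rely on the identity
$$p_\theta(z+sf)-p_\theta(z-sf)=4\gamma s\langle z-\theta,f\rangle. \tag{13}$$

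PROOF OF THE UPPER BOUND IN (a). We use a Kiefer–Wolfowitz scheme [17]. As in [4], the perturbation is matched to the estimation error, here to its almost sure size.

Rounds are indexed by $t\ge16$. Let $g_t$ be the fraction of zeros among earlier answers (initially $1/2$), clipped to $[1/\log t,1-1/\log t]$. Put
$$s_t=\min\Big\{\Big(\frac{(1-g_t)\log\log t}{8g_tt}\Big)^{1/4},\ \frac1{2\sqrt d}\Big\}.$$
Start at the center of $D$. Round $t$ evaluates the $2d$ points $z_t\pm s_tf_j$, with answers $y_j^\pm$. Then $z_{t+1}$ is the projection of
$$z_t-\frac1{8g_tts_t}\sum_j(y_j^+-y_j^-)f_j$$
on $[s_{t+1}\sqrt d,1-s_{t+1}\sqrt d]^d$. This cube contains $\theta$ after a deterministic time.

Let $v_t=z_t-\theta$. By (13), the error before projection is $(1-\gamma/(2g_tt))v_t+\xi_t$, where $\xi_t$ is a martingale difference with $|\xi_t|=O(t^{-2/3})$. So for large $t$,
$$E[|v_{t+1}|^2\mid\mathcal F_t]\le\Big(1-\frac\gamma{2t}\Big)|v_t|^2+O(t^{-4/3}).$$
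By the Robbins–Siegmund theorem, $v_t\to0$ almost surely. Consequently $g_t\to\gamma$, the projection is eventually inactive, and $s_t\sim\bar s_t=(\log\log t/(8\mu t))^{1/4}$.

The vector $u_t=\sqrt t\,v_t$ therefore satisfies
$$u_{t+1}=(1+o(1/t))u_t+\sqrt{t+1}\,\xi_t.$$
Let $M_t=\sum_{i<t}\sqrt{i+1}\,\xi_i$ and $B_t=\sqrt t\,\bar s_t$. In each unit direction, the conditional variance of the $t$th increment of $M$ is asymptotic to $1/(32\mu t\bar s_t^2)$. So $V_t\sim1/(16\mu\bar s_t^2)$, and $2V_t\log\log V_t\sim B_t^2$. Stout's theorem, applied on finer and finer finite nets of directions, gives $\limsup|M_t|/B_t\le1$.

Finally, $|u_t|\le|M_t|+O(1)+\sum_{i<t}o(1/i)|u_i|$, and $\sum_{i<t}B_i/i=O(B_t)$. Induction first gives $|u_t|=O(B_t)$. Substituting this back gives $\limsup|u_t|/B_t\le1$. The queries of round $t$ are thus within $(2+o(1))\bar s_t$ of $\theta$. Since $n\sim2dt$, we obtain $\Lambda\le4$. □

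PROOF OF THE UPPER BOUND IN (b). When $\gamma$ is known and $d$ is large, the distance to the optimum is much cheaper to measure than its direction. The algorithm measures this distance, and then samples as far away as the envelope permits.

Let $U(u)=\int_0^{\min(u,1)}t(1-t)^2dt$, so that $U(1)=1/12$. Choose $b\in(0,1/4)$ with
$$8\lambda\big(U(1-2b)-U(b)\big)>1. \tag{14}$$
Next choose $\epsilon>0$ small in terms of $\lambda$ and $b$, and then $\eta>0$ small in terms of $b$ and $\epsilon$.

Phase $i$, starting from a large index, consists of the times in $(n_{i-1},n_i]$, where $n_i=\lfloor e^{\epsilon i}\rfloor$. Put $l_i=n_i-n_{i-1}$ and $R_i^4=\lambda d\log i/(\mu n_i)$.

A *measurement* at $x$ averages $\lfloor\epsilon l_i/3\rfloor$ answers into $\bar y$ and estimates $|x-\theta|^2$ by $(\bar y-1+\gamma)/\gamma$. There are at most three per phase. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all late measurements have error at most $C(\gamma,\epsilon)\sqrt{\log i/n_i}$. This is at most $\eta R_i^2$ when $d\ge d_0(\lambda,\gamma)$.

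Phase $i$ starts from a point $z_i\in D$ and proceeds as follows.

1. Measure at $z_i$, with result $X$. Put $\bar u_i=\max(0,X/R_i^2+\eta)^{1/2}$ and $s_i=(1-\bar u_i)R_i$.
2. If $\bar u_i>1-b$, or the ball of radius $s_i$ around $z_i$ is not inside $D$, *reset*. That is, share the rest of the phase equally among the $2d$ face centers of $D$, estimate $\theta$ through (13), and let $z_{i+1}$ be the projection of this estimate on $D$.
3. Otherwise, evaluate each point $z_i\pm s_if_j$ exactly $q_i=\lfloor(1-\epsilon)l_i/(2d)\rfloor$ times. By (13), this gives an unbiased estimate $\theta+\xi_i$ of $\theta$. Take a line through $z_i$ and $\theta+\xi_i$, with unit direction $f$. Measure at $z_i\pm s_if$, and use (13) to estimate the point of this line nearest to $\theta$. Its projection on $D$ is $z_{i+1}$. Spend any remaining queries at $z_i$.

Write $u_i=|z_i-\theta|/R_i$. Almost surely, the following statements hold for all large $i$. We have $u_i\le\bar u_i\le u_i+\sqrt{2\eta}$. A reset has error $O(\sqrt{\log i/n_i})$, again by Hoeffding's inequality, so it gives $u_{i+1}\le b$. In a phase without reset, all queries are within $R_i$ of $\theta$, and
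$$|z_{i+1}-\theta|\le\min(u_iR_i,|\xi_i|)+\eta R_i/b. \tag{15}$$
To get $\Lambda\le\lambda$, it is therefore enough to show that there are finitely many resets.

Put $\mathcal E_i=4\mu q_is_i^2|\xi_i|^2$ if phase $i$ has no reset and $u_i\le1$, and $\mathcal E_i=0$ otherwise. For every fixed $m$, almost surely for large $i$,
$$\mathcal E_i+\dots+\mathcal E_{i+m-1}\le(1+\epsilon)\log i. \tag{16}$$
To see this, concatenate the vectors $\sqrt{8\mu q_j}\,s_j\xi_j$ for $i\le j<i+m$, using zero for the excluded phases. The left side of (16) is half the squared norm of the result. Its component in any fixed unit direction is a martingale sum with increments $O(n_i^{-1/2})$ and total conditional variance at most $1+o(1)$. Freedman's inequality on a fine finite net of directions bounds the probability that (16) fails by $O(i^{-1-\epsilon/2})$, which is summable.

Suppose there are infinitely many resets. Since $\theta$ is interior, a late reset at phase $i_1$ requires $\bar u_{i_1}>1-b$, hence $u_{i_1}\ge1-2b$. Let $i_0<i_1$ be the last phase with $u_{i_0}\le b$. It comes after the previous reset, so it can be taken arbitrarily late.

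For $i_0\le i<i_1$, we have $u_{i+1}\ge b$ and $1-u_i\ge b$. Since $R_i/R_{i+1}\to e^{\epsilon/4}$ and $\eta$ is small, (15) and the bound on $\bar u_i$ give
$$\min(u_i,|\xi_i|/R_i)\ge e^{-\epsilon(1+\epsilon)/4}u_{i+1},\qquad s_i/R_i\ge(1-\epsilon)(1-u_i).$$
Also $4\mu q_iR_i^4\sim2\lambda(1-\epsilon)(1-e^{-\epsilon})\log i$. Hence, with an absolute constant in the $O(\epsilon)$,
$$\mathcal E_i\ge2\lambda\epsilon\,(1-O(\epsilon))(1-u_i)^2u_{i+1}^2\log i\ge\lambda\epsilon b^4\log i.$$
Fix $m>2/(\lambda\epsilon b^4)$. By (16), $i_1-i_0<m$. On the other hand, $\log(u_{i+1}/u_i)\le\epsilon(1+\epsilon)/4$ implies
$$U(u_{i+1})-U(u_i)\le(1-u_i)^2u_{i+1}^2\,\epsilon(1+\epsilon)/4.$$
Summing over $i_0\le i<i_1$ gives
$$\sum\mathcal E_i\ge8\lambda(1-O(\epsilon))\big(U(1-2b)-U(b)\big)\log i_0.$$
For small $\epsilon$, this contradicts (16), by (14). □

## 4. CONCLUSION

For the family $F_{\beta,\gamma}$, the single series (7) decides whether an envelope can contain all search points, up to a dilation depending only on $\beta$. The lower bounds extend to every larger family of objective functions. Table 1 summarizes the comparison with earlier work.

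| Question | Earlier results | This paper |
|---|---|---|
| Exponent, $\gamma<1$ | Between $1/(2\beta)$ and $1/\beta$ [1, 2]; $1/4$ in related quadratic models [4, 5, 6] | Feasible exactly when $\alpha<1/(2\beta)$ |
| Exponent, $\gamma=1$ | $1/\beta$ up to logarithms [1, 2] | Feasible exactly when $\alpha<1/\beta$ |
| Dimension and confidence | $d^2$, for expected regret on quadratics [5] | $d(d+\log(1/\delta))$, for all $\beta$ and $\gamma$ |
| Arbitrary envelopes | Necessary condition in scalar i.i.d. estimation [9] | Necessary and sufficient condition, up to a constant dilation |
| Iterated logarithm | Scalar i.i.d. estimation [8, 9] | Order $d\log\log n/n$ for $\psi$ of the distance, at almost every optimum |
| Its constant, $\beta=2$, $\gamma<1$ | None known to us | $4$ for unknown $\gamma$; tends to $3/2$ as $d\to\infty$ for known $\gamma$ |

**Table 1:** Convergence rates of the search points.

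In terms of fitness values, Theorem 3(a) says that the best possible value of
$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\,\big(p_\theta(x_n)-p_\theta(\theta)\big)$$
on the sphere, with unknown noise level, is $2\sqrt{d\gamma(1-\gamma)}$.

### Further work

For $\beta=2$, known $\gamma<1$ and fixed $d$, we have only located the optimal constant in $[3/2,4]$. For $\beta\ne2$ or $\gamma=1$, it is determined only up to a factor depending on $\beta$. Algorithm 1 uses the exact form of the objective function, and we counted evaluations only. It would be useful to know whether a comparison-based algorithm can achieve the same dependence on dimension and confidence.

## 5. REFERENCES

[1] J. Decock and O. Teytaud, "Noisy optimization complexity under locality assumption," in *FOGA*, 2013.

[2] P. Rolet and O. Teytaud, "Adaptive noisy optimization," in *EvoStar*, 2010.

[3] M. Raginsky and A. Rakhlin, "Information-based complexity, feedback and dynamics in convex programming," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

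[4] B. A. Pearlmutter, "Bounds on query convergence," arXiv:cs/0511088, 2005.

[5] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," in *COLT*, 2013.

[6] S. Astete-Morales, M.-L. Cauwet, and O. Teytaud, "Evolution strategies with additive noise: A convergence rate lower bound," in *FOGA*, 2015, pp. 76–84.

[7] J. Liu, Y. Li, R. Wang, and L. F. Yang, "Uniform last-iterate guarantee for bandits and reinforcement learning," arXiv:2402.12711, 2024.

[8] R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Ann. Math. Statist.*, vol. 35, 1964.

[9] J. C. Duchi and S. Haque, "An information-theoretic lower bound in time-uniform estimation," in *COLT*, 2024.

[10] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[11] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

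[12] W. F. Stout, "A martingale analogue of Kolmogorov's law of the iterated logarithm," *Z. Wahrsch. Verw. Gebiete*, vol. 15, 1970.

[13] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, 1971.

[14] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors," in *ISIT*, 2019.

[15] D. P. Helmbold, J. Kivinen, and M. K. Warmuth, "Relative loss bounds for single neurons," *IEEE Trans. Neural Networks*, vol. 10, 1999.

[16] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[17] J. Kiefer and J. Wolfowitz, "Stochastic estimation of the maximum of a regression function," *Ann. Math. Statist.*, vol. 23, 1952.
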